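# Optimal reinsurance with general risk functions: the Variational Principle by truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balbás, Balbás and Heras characterized strictly positive optimal retentions under the expected value premium principle, for risk functions represented by a weak* compact set of random variables with a common mean. We give a short proof of their Variational Principle and of their theorem on Dirac dual solutions. Both follow from one lemma, whose proof needs only dominated convergence and the attainment of a minimum on a compact set. No separation, minimax or multiplier theorem is used. Their hypothesis that there is no duality gap is not needed when the minimum pure premium is below the expected loss. When the two are equal we keep the hypothesis, and show that it cannot be dropped.

KEY WORDS. Optimal reinsurance, General risk function, Optimality conditions, Truncation.

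A.M.S. CLASSIFICATION SUBJECT. 91G05, 91G70, 90C46.

JEL CLASSIFICATION. G22, C61.

## 1. INTRODUCTION

The Coherent Measures of Risk of Artzner *et al.* (1999) and the Deviations and Expectation Bounded Risk Measures of Rockafellar *et al.* (2006) are, under suitable continuity assumptions, maxima of linear functionals. This allows them to be studied together. It also makes them non-differentiable, so a proof of optimality conditions has to select the right functional among those attaining the maximum.

Optimal reinsurance goes back to Borch (1960) and Arrow (1963), who obtained stop-loss contracts for the variance and for expected utility. Balbás, Balbás and Heras (2008, journal version 2009) treated general risk functions. We write BBH for their 2008 report and follow its statements. Its analysis of particular contracts rests on a Variational Principle (Theorem 4 there). To reach it, the authors pass to a linear program in Banach spaces, whose dual variable is a probability measure on a weak* compact set. A mean value theorem reduces this measure to a Dirac delta (Theorem 3 there). They then assume that the Karush-Kuhn-Tucker conditions are necessary, and deduce the principle from them.

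Later work on this and related models also draws on duality theory. Balbás *et al.* (2010) obtain saddle point conditions through a Banach space program and the mean value theorem. Cheung *et al.* (2019) deal with law-invariant coherent measures by an infinite-dimensional minimax theorem followed by a Neyman-Pearson argument. Shyamalkumar and Wang (2026) use strong duality under the Slater condition. Such tools can supply the multipliers that BBH assume when the premium constraint is strictly feasible, so we claim no novelty for their existence.

The contribution of this paper is a proof that does without those tools. We add the marginal gain from retaining risk to a given retention, and truncate the sum between zero and the total loss. A single minimization chooses the marginal gain so that the new retention is feasible and either equals the old one or is strictly better. An optimal retention is therefore left unchanged, and this fact, written out, is the Variational Principle. The maximizing functional and the multiplier of the premium constraint appear together, so there is neither a minimax step nor a Neyman-Pearson step.

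The method has clear ancestors. The new retention is a proximal point in the sense of Moreau (1965), and the function we minimize is a smoothed dual function of the kind familiar from augmented Lagrangians (Rockafellar, 1976). Existence proofs by minimization of a smooth auxiliary function were given by Nikaidô (1959) and Calder (2025) for saddle points, and by Rogers (1994) for martingale measures. A quadratic term centered at the optimum occurs in the penalty proof of the multiplier rule (McShane, 1973; see also Haeser and Santos, 2024). That proof passes to the limit along a sequence of penalized problems, whereas one problem suffices here.

Section 2 fixes the model. Section 3 contains the proofs: the core is Lemma 1 with Theorem 2, and our Theorems 3 and 4 contain the theorems of BBH with the same numbers. Section 4 examines the largest admissible premium for particular risk functions, and Section 5 concludes.

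## 2. PRELIMINARIES AND NOTATIONS

Let $(\Omega,\mathcal F,\mu)$ be a probability space, $p\in[1,\infty)$ and $1/p+1/q=1$. Relations between random variables are understood almost surely, and $u^+=\max\{u,0\}$. Given a risk function $\rho:L^p\to\mathbb R$, define the convex set

$$\Delta_\rho=\{z\in L^q:\ -E(yz)\le\rho(y)\ \text{ for all } y\in L^p\}.\tag{1}$$

The standing hypothesis of BBH is in force throughout the paper.

**Assumption 1.** The set $\Delta_\rho$ is $\sigma(L^q,L^p)$-compact, and

$$\rho(y)=\max\{-E(yz):z\in\Delta_\rho\},\qquad y\in L^p.\tag{2}$$

There is a constant $\tilde E\ge0$ such that $E(z)=\tilde E$ for all $z\in\Delta_\rho$, and $\rho(y)\ge-\tilde E\,E(y)$ for all $y\in L^p$. $\square$

The data are a total loss $y_0\in L^p_+$, a minimum pure premium $S\in[0,E(y_0)]$ and a loading factor $k\ge1$. By (2), the risk of retaining $y$ is

$$R(y):=\rho(kE(y)-y)=\max_{z\in\Delta_\rho}E\big(y(z-k\tilde E)\big),\tag{3}$$

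and the insurer's problem is

$$\begin{cases}\text{Min } R(y)\\ 0\le y\le y_0,\quad E(y)\ge S.\end{cases}\tag{4}$$

BBH also write (4) in linear form, minimizing a number $\theta$ that bounds all the expectations in (3). The solutions of that form are the pairs $(R(y),y)$ with $y$ solving (4).

Their statements involve two dual problems. With $\mathcal P(\Delta_\rho)$ denoting the inner regular Borel probabilities on $\Delta_\rho$, these are

$$\begin{cases}\text{Max } S\tau-E(y_0\lambda)\\ \int_{\Delta_\rho}E\big(x(z+\lambda-k\tilde E-\tau)\big)\,d\nu(z)\ge0,\quad\forall x\in L^p_+\\ \nu\in\mathcal P(\Delta_\rho),\ \lambda\in L^q_+,\ \tau\ge0\end{cases}\tag{5}$$

and

$$\begin{cases}\text{Max } S\tau-E(y_0\lambda)\\ \lambda\ge k\tilde E+\tau-z\\ z\in\Delta_\rho,\ \lambda\in L^q_+,\ \tau\ge0.\end{cases}\tag{6}$$

Problem (6) is (5) restricted to the Dirac deltas $\nu=\delta_z$.

For $z^*\in\Delta_\rho$ and $\tau\ge0$, define the *marginal gain*

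$$w=k\tilde E+\tau-z^*.\tag{7}$$

If $x$ is (4)-feasible, then (3) gives $R(x)\ge\tau E(x)-E(xw)$, and hence

$$R(x)\ge S\tau-E(xw).\tag{8}$$

Equality holds in (8) exactly when

$$E(xz^*)\ge E(xz)\ \ \forall z\in\Delta_\rho\qquad\text{and}\qquad\tau(E(x)-S)=0.\tag{9}$$

If moreover $(z^*,\lambda,\tau)$ is (6)-feasible, then $xw\le x\lambda\le y_0\lambda$, so

$$R(x)\ge S\tau-E(xw)\ge S\tau-E(y_0\lambda).\tag{10}$$

Thus feasible points of (4) and (6) with the same objective value are both optimal.

## 3. OPTIMAL REINSURANCE: TRUNCATION AND OPTIMALITY CONDITIONS

For $b\ge0$, let $[u]_b=\min\{b,u^+\}$ be the truncation of $u$ to $[0,b]$. Given a retention $y$, we look for a marginal gain $w$ such that $x=[y+w]_{y_0}$ is feasible and gives equality in (8). The following lemma provides one.

**Lemma 1.** *Let $b\in L^p_+$, $y\in L^p$, $g\in L^q$, and let $s<E(b)$ be a real number. There exist $z^*\in\Delta_\rho$ and $\tau^*\ge0$ such that $x=[y+g+\tau^*-z^*]_b$ satisfies*

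$$E(xz^*)\ge E(xz)\ \ \forall z\in\Delta_\rho,\qquad E(x)\ge s,\qquad\tau^*(E(x)-s)=0.\tag{11}$$

**Proof.** For $u\in L^q$ put

$$\Phi(u)=E\left(\int_0^{u}\big([y+t]_b-s\big)\,dt\right).$$

This is finite, since the inner integral is at most $(b+|s|)|u|$ in absolute value. The integrand is nondecreasing in $t$, so

$$\Phi(v)-\Phi(u)\ge E\big(([y+u]_b-s)(v-u)\big),\qquad u,v\in L^q.\tag{12}$$

We minimize $\Phi(g+\tau-z)$ over $(z,\tau)\in\Delta_\rho\times\mathbb R_+$. The right side of (12) is $\sigma(L^q,L^p)$-continuous in $v$ and vanishes at $v=u$, so $\Phi$ is lower semicontinuous in that topology. Since $[y+t]_b\uparrow b$ as $t\to\infty$, there is a constant $c$ for which $h=[y+c]_b-s$ has $E(h)>0$. By (12) with $u=c$, and by (1),

$$\Phi(g+\tau-z)\ge\Phi(c)+E\big(h(g-c)\big)-\rho(-h)+\tau E(h).$$

This tends to infinity with $\tau$, uniformly in $z$. We may therefore restrict the minimization to a compact set $\Delta_\rho\times[0,M]$, and a minimizer $(z^*,\tau^*)$ exists.

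Let $u=g+\tau^*-z^*$, so that $x=[y+u]_b$. Take any $(z,\tau)\in\Delta_\rho\times\mathbb R_+$ and put $d=(\tau-\tau^*)+(z^*-z)$. For $0<\varepsilon\le1$, the convexity of $\Delta_\rho\times\mathbb R_+$ and (12) give

$$0\le\frac{\Phi(u+\varepsilon d)-\Phi(u)}{\varepsilon}\le E\big(([y+u+\varepsilon d]_b-s)\,d\big).$$

The last integrand is dominated by $(b+|s|)|d|$. Letting $\varepsilon\to0$ and using $E(z^*-z)=0$, we get

$$0\le E\big((x-s)d\big)=(\tau-\tau^*)(E(x)-s)+E(xz^*)-E(xz).$$

The choice $\tau=\tau^*$ gives the first assertion of (11). With $z=z^*$, the choice $\tau=\tau^*+1$ gives the second, and then $\tau=0$ gives the third. $\square$

**Theorem 2.** *Let $y$ be (4)-feasible. Consider the following conditions on $z^*\in\Delta_\rho$ and $\tau\ge0$, with $w$ given by (7):*

$$\begin{cases}E(yz^*)\ge E(yz),\quad\forall z\in\Delta_\rho\\ w\ge0\ \text{ on }\{y>0\}\\ w\le0\ \text{ on }\{y<y_0\}\\ \tau(E(y)-S)=0.\end{cases}\tag{13}$$

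*a) If (13) holds, then $y$ solves (4), $(z^*,w^+,\tau)$ solves (6), and both optimal values equal $E(y(z^*-k\tilde E))$.*

*b) If $S<E(y_0)$ and $y$ solves (4), then (13) holds for some $z^*$ and $\tau$.*

**Proof.** *a)* We have $y=y_0$ where $w>0$ and $y=0$ where $w<0$, so $yw=y_0w^+$. Since $y$ satisfies (9),

$$E\big(y(z^*-k\tilde E)\big)=R(y)=S\tau-E(y_0w^+).$$

The triple $(z^*,w^+,\tau)$ is (6)-feasible, so (10) shows that both points are optimal.

*b)* Apply Lemma 1 with $b=y_0$, $g=k\tilde E$ and $s=S$, and write $\tau=\tau^*$. Then $x=[y+w]_{y_0}$ is feasible and satisfies (9). Thus (8) holds for $y$, and holds with equality for $x$. Because $0\le y\le y_0$, the truncation $x$ lies between $y$ and $y+w$, so $(x-y)w\ge(x-y)^2$. Therefore

$$R(y)-R(x)\ \ge\ E\big((x-y)w\big)\ \ge\ E\big((x-y)^2\big).\tag{14}$$

As $y$ is optimal, $x=y$. Now (9) gives the first and last lines of (13), and the equality $[y+w]_{y_0}=y$ gives the other two. $\square$

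**Remark 1.** When $S<E(y_0)$, the construction and (14) apply to every feasible $y$. They produce either multipliers certifying that $y$ is optimal, or a strictly better retention.

For $p=2$, the retention $x$ minimizes $R(\cdot)+\frac12\|\cdot-y\|_2^2$ over the feasible set, and $-\Phi(w)$ is the dual function of that problem up to a constant. This explains the choice of $\Phi$, but is not used in the proof. $\square$

The same lemma reduces (5) to (6).

**Theorem 3.** *If $(\nu,\lambda,\tau)$ is (5)-feasible, then so is $(\delta_{z^*},\lambda,\tau)$ for some $z^*\in\Delta_\rho$. If the first triple solves (5), so does the second.*

**Proof.** Apply Lemma 1 with $b=1$, $y=0$, $g=k\tilde E+\tau-\lambda$ and $s=-1$. Since $E(x)>s$, we have $\tau^*=0$ and $x=[g-z^*]_1$. By feasibility and (11),

$$E(xg)\le\int_{\Delta_\rho}E(xz)\,d\nu(z)\le E(xz^*).$$

But $x(g-z^*)$ is nonnegative, and it is positive where $g>z^*$. Hence $g\le z^*$, which is the constraint of (6). The last assertion holds because the objective does not involve $\nu$. $\square$

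Theorem 2b leaves out only the case $S=E(y_0)$, in which $y_0$ is the sole feasible retention. BBH assume, for every $S$, that there is no duality gap, in the sense that their complementary slackness conditions are necessary and sufficient for optimality. We need only the following consequence of that hypothesis, and only in this case.

**Assumption 2.** If $S=E(y_0)$, then some (5)-feasible triple has objective value $R(y_0)$. $\square$

To see that it is a consequence, note that their conditions at $y_0$ supply a (6)-feasible triple with $R(y_0)=E(y_0(z-k\tilde E))$ and $y_0(z+\lambda-k\tilde E-\tau)=0$. These equalities give $R(y_0)=S\tau-E(y_0\lambda)$.

**Theorem 4.** (*Variational Principle*). *Let Assumptions 1 and 2 hold, the latter being void if $S<E(y_0)$. Let $y$ be (4)-feasible with $\mu(y>0)=1$.*

*a) The retention $y$ is optimal if and only if some $z^*\in\Delta_\rho$ and $\tau\ge0$ satisfy*

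$$\begin{cases}E(yz^*)\ge E(yz),\quad\forall z\in\Delta_\rho\\ z^*\le k\tilde E+\tau\\ (k\tilde E+\tau-z^*)(y_0-y)=0\\ \tau(E(y)-S)=0.\end{cases}\tag{15}$$

*The optimal value is then $\theta=E(y(z^*-k\tilde E))$, and $(z^*,\,k\tilde E+\tau-z^*,\,\tau)$ solves (6).*

*b) Let $\tilde E=0$ and $E(y)>S$. Then $y$ is optimal if and only if $E(yz)\le0$ for all $z\in\Delta_\rho$. The optimal value is then $0$, and $(0,0,0)$ solves (6).*

*c) Let $\rho$ be a Deviation Measure and $E(y)>S$. Then $y$ is optimal if and only if it is constant.*

**Proof.** *a)* For $y>0$, systems (13) and (15) coincide, and they imply $w^+=w$. So Theorem 2 proves everything except necessity when $S=E(y_0)$.

In that case $y=y_0$. Assumption 2 and Theorem 3 give a (6)-feasible triple $(z^*,\lambda,\tau)$ for which both inequalities in (10) are equalities at $x=y_0$. The first equality gives (9). The second gives $w=\lambda\ge0$, because $y_0>0$ and $w\le\lambda$. The third line of (15) holds since $y=y_0$.

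*b)* Here (15) forces $\tau=0$ and $z^*\le0$, hence $z^*=0$ because $E(z^*)=0$. Moreover $0\in\Delta_\rho$, since $\rho\ge0$ by Assumption 1. For the pair $(z^*,\tau)=(0,0)$, system (15) is exactly the stated condition, and *a)* applies.

*c)* A Deviation Measure vanishes on constants and is positive elsewhere. Hence $\tilde E=\rho(-1)=0$. By (2), the condition in *b)* reads $\rho(-y)\le0$, which holds exactly when $y$ is constant. $\square$

## 4. PARTICULAR RISK FUNCTIONS

We now determine when Assumption 2 holds, and test it on the three risk functions that BBH study in detail.

**Proposition 5.** *Let $S=E(y_0)$ and $\mu(y_0>0)=1$. The following are equivalent:*

*a) Assumption 2 holds.*

*b) System (15) has a solution for $y=y_0$.*

*c) Some maximizer of $E(y_0z)$ over $\Delta_\rho$ is essentially bounded above.*

**Proof.** The retention $y_0$ is optimal, so *a)* implies *b)* by Theorem 4. The converse follows from Theorem 2a. The first two lines of (15) show that *b)* implies *c)*. Given a maximizer as in *c)*, every sufficiently large $\tau$ satisfies (15). $\square$

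**Remark 2.** If $p=1$, then $\Delta_\rho\subset L^\infty$ and *c)* always holds. Theorem 4 then needs only Assumption 1, whatever the value of $S$. This covers the Absolute Deviation and the Conditional Value at Risk. $\square$

**Remark 3.** Let $p=2$ and let $\rho$ be the Standard Deviation. Assumption 1 holds with $\tilde E=0$ and

$$\Delta_\rho=\{z\in L^2:\ E(z)=0,\ \|z\|_2\le1\}.$$

Take $y_0$ exponentially distributed with mean $S=1$. On $\Delta_\rho$ we have $E(y_0z)=E((y_0-1)z)$, so by the Cauchy-Schwarz inequality the only maximizer is $z^*=y_0-1$. It is not bounded above. Thus $y_0$ is optimal but (15) has no solution, and Assumption 2 cannot be removed from Theorem 4. $\square$

## 5. CONCLUSIONS

Under Assumption 1 and for $S<E(y_0)$, the Variational Principle says that an optimal retention does not move when a suitable marginal gain is added to it and the sum is truncated. That gain comes from minimizing one explicit function, and the single inequality (12) yields both the existence of a minimizer and its properties. The argument also covers retentions that vanish with positive probability, and it reduces the dual measures to Dirac deltas. A duality hypothesis is needed only when $S=E(y_0)$, where for strictly positive losses it amounts to the boundedness condition of Proposition 5.
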